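# Learning Linear Thresholds From Fragmented Data With Independent Components

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study PAC-learning of linear threshold functions over $\mathbf{R}^d$ when the input components are independent and the learner sees only $k$ components of each labeled example. Goldberg asked, for $k=1$, whether independence is enough for learning, and whether some product distributions are harder than others. We show, for every $k\ge1$, that the worst-case sample complexity over product distributions is polynomial in $\epsilon^{-1}$ if and only if $d\le 2k+1$.

In that range we give an algorithm that uses $O(d^3(d+\log\delta^{-1})/\epsilon^4)$ examples for any unknown product distribution, and runs in polynomial time for constant $d$. For $d\ge 3k+2$ we show that no finite sample size serves all product distributions, once $\epsilon$ is below a constant depending on $d$ and $k$. In these dimensions a single product distribution on the unit cube can have sample complexity that grows arbitrarily fast. The lower bounds apply to computationally unbounded learners that know the distribution. They use private multiparty computation to reproduce, with independent inputs, the effect of dependence between inputs.

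## 1 Introduction

A linear threshold function classifies a vector by comparing a weighted sum of its components with a threshold. Given complete examples, such functions can be learned from a sample whose size does not depend on the input distribution. In the *Restricted Focus of Attention* model $k$-RFA [4], the learner sees the label of an example but only $k$ of its $d$ components, and the input distribution becomes important. We consider the case in which the components are independent and nothing else is assumed.

The paper is organized as follows. The rest of this section gives background, definitions and two elementary facts. The results come in the next three sections.

- In section 2 we give a PAC algorithm with polynomial sample complexity for all product distributions, when $d\le2k+1$ (theorem 4).
- In section 3 we show that when $d\ge2k+2$, no polynomial in $\epsilon^{-1}$ bounds the sample complexity for all product distributions (theorem 15).
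- In section 4 we show that when $d\ge3k+2$ and $\epsilon$ is a small enough constant, there is no finite bound (theorem 18). We deduce that individual product distributions can be arbitrarily hard (corollary 19).

Section 5 lists what remains open.

### 1.1 Background and Motivation

Goldberg [13] studied 1-RFA learning of linear thresholds under a known input distribution. He proved that the sample complexity is finite for each distribution with finite variances, and polynomial under an additional density condition. He also built distributions on $\mathbf{R}^3$ for which it grows arbitrarily fast. Their components are very strongly correlated. His concluding section asks whether learning is possible when the distribution is known to be a product, and whether product distributions vary in difficulty.

There are good reasons to expect independence to suffice. Fragments determine a product distribution, and complete unlabeled inputs can be assembled from them. Each one-component regression of the label is monotone. Also, independence is the usual assumption behind positive results in RFA learning [4, 6].

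We find that everything depends on how much of the input is visible. For $k=1$, the worst-case sample complexity is polynomial in up to three dimensions, super-polynomial in four, and infinite (for small $\epsilon$) in five or more. A wider focus only moves these boundaries. Polynomial sample complexity requires exactly $k\ge\lfloor d/2\rfloor$.

The idea behind the lower bounds is that two functions can be told apart only through their region of disagreement. We regard each input component as one party's view of a communication protocol. The views are drawn independently, and two halfspaces are arranged to disagree only when the views happen to fit together as a run of the protocol. Inside that region the components are dependent, and the privacy of the protocol controls what $k$ of them reveal. Most of the work goes into keeping the probability of the region large while making the information revealed small.

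### 1.2 Formalization of the Learning Problem

A linear threshold function has the form $F(x)=1$ if $w\cdot x>\theta$, and $F(x)=0$ otherwise. Inputs come from a product distribution $D$ over $\mathbf{R}^d$. Before each example the learner chooses, possibly adaptively, a set $I\subseteq[d]=\{1,\dots,d\}$ with $|I|\le k$. It receives $(x_I,F(x))$ for a fresh input $x$. The error of a hypothesis $H$ is the probability that $H(x)\ne F(x)$.

Let $N_{d,k}(\epsilon)$ be the least sample size with which some learner achieves error at most $\epsilon$ with probability at least $2/3$, for every product distribution and every target. It is infinite if there is no such size. Our algorithm is not told $D$, and its runtime is measured with unit cost real arithmetic. Our lower bounds allow the learner to know $D$ and to output any classifier.

### 1.3 Related Work on Linear Thresholds and Marginal Distributions

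For the uniform distribution on the boolean cube, 1-RFA learning is the problem of recovering a function from its Chow parameters [10, 6]. Following O'Donnell and Servedio [16], De et al. [11] solve it in time polynomial in $d$ and quasi-polynomial in $\epsilon^{-1}$. Difficulty on the cube comes from letting $d$ grow, whereas our lower bounds keep $d$ fixed. Over continuous domains, Fishburn et al. [12] show that a set defined by thresholding a sum of bounded one-variable functions is determined by its exact projections on the axes. Theorem 18 shows that uniqueness of this kind has no quantitative version valid for all product measures, even among halfspaces.

Other lower bounds for learning from partial examples include those of Bullins et al. [9] and, for random erasures, Kou et al. [14]. They use dependent components. We are not aware of an earlier answer to Goldberg's questions.

The closest mathematical precedent is Simons' discovery [19] that the expectation of a sum is determined by the marginals for two random variables, but not for three (see also [17]). Whitmeyer [20] recently proved that $k$-dimensional marginals determine it exactly when there are at most $2k$ summands. His counterexamples are dependent and heavy-tailed. Our lemma 7 rests on a version of this phenomenon with two linear forms, which we prove directly. Our lemma 3 uses the same division into two halves as his upper bound.

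We also borrow three tools. Lemma 6 uses Marchaud's argument for finite differences [15]. The repeated correction of errors at increasing scales, in lemma 8, is in the spirit of Beigel's lower bound for perceptrons [3]. The protocol is that of Ben-Or, Goldwasser and Wigderson [5].

### 1.4 Technical Preliminaries

A *measure* will mean an absolutely summable real function on a product of countable sets, so it may take negative values. We write $\|\nu\|$ for the sum of its absolute values, $\nu_I$ for its marginal on the coordinates in $I$, and $[x]$ for the unit mass at a point $x$.

**Fact 1** *Let $D$ be discrete, let $F,G$ be possible targets, and put $\nu=(F-G)D$. Suppose $\|\nu\|>2\epsilon$, and $\|\nu_I\|\le\Delta$ whenever $|I|\le k$. Then a learner that knows $D$ needs at least $1/(3\Delta)$ examples to achieve error $\epsilon$ with probability $2/3$.*

**Proof:** No hypothesis is within $\epsilon$ of both $F$ and $G$. The total variation distance between $(x_I,F(x))$ and $(x_I,G(x))$ is $\|\nu_I\|$. So runs of $m$ examples on the two targets can be coupled to differ with probability at most $m\Delta$, and this must be at least $1/3$. □

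Write $\nu\equiv\nu'$ if $\nu_I=\nu'_I$ for all $|I|\le k$. For probability measures this is the $k$-wise indistinguishability of [8]. Equivalent measures have the same total mass. The following is immediate from the definition.

**Fact 2** *The relation $\equiv$ is preserved by linear combinations, by applying a separate map to each coordinate, and (when the coordinates are numbers) by convolution with a measure. A product measure with $k+1$ factors of total mass zero is $\equiv0$.*

## 2 A PAC Algorithm for $d\le 2k+1$

### 2.1 Pairwise Comparisons

For each $j\in[d]$, fix a partition of $[d]\setminus\{j\}$ into two sets of size at most $k$. Let $\mathcal I$ consist of these sets and the singletons, so $|\mathcal I|\le3d$. A *test* is a constant 0/1 function, or the indicator of an open or closed halfspace that depends only on $x_I$ for some $I\in\mathcal I$.

**Lemma 3** *Let $d\le2k+1$ and let $D$ be a product distribution. If linear threshold functions $F,G$ disagree with probability at least $\epsilon$, then some test $\phi$ has $|E[(F-G)\phi]|\ge\epsilon^2/(64d)$.*

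**Proof:** Let $(w,\theta)$ and $(w',\theta')$ define $F$ and $G$. Put $g=F-G$ and $p_\pm=Pr(g=\pm1)$. If either of $p_\pm$ is below $\epsilon/4$, then $|Eg|\ge\epsilon/2$ and the constant test works. So assume both are at least $\epsilon/4$.

*Case 1: $w_jw'_j\ge0$ for some $j$.* Choose $c,c'\ge0$, not both zero, with $cw_j=c'w'_j$. By symmetry assume $c>0$. The function $c(w\cdot x-\theta)-c'(w'\cdot x-\theta')$ does not involve $x_j$. Write it as $U-V$, where $U$ and $V$ are affine functions of the two parts of $[d]\setminus\{j\}$. They are independent, $U>V$ when $g=1$, and $U\le V$ when $g=-1$. Hence for every $t$,

$$E[g\,(1_{U>t}-1_{V>t})]\ \ge\ Pr(g=1,\ V\le t<U).$$

Let $V'$ be an independent copy of $V$, and put $a(U,V)=Pr(g=1\mid U,V)$. Almost surely $a(U,V')\le1_{V'<U}$. Averaging the right-hand side over $t=V'$ therefore gives at least

$$E[a(U,V)a(U,V')1_{V\le V'}]\ \ge\ \tfrac12E[a(U,V)a(U,V')]\ \ge\ \tfrac12p_+^2\ \ge\ \epsilon^2/32.$$

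The first inequality is by symmetry, and the second by conditioning on $U$ and convexity. So for some $t$, one of the tests $1_{U>t}$, $1_{V>t}$ achieves $\epsilon^2/64$.

*Case 2: $w_jw'_j<0$ for all $j$.* After reflecting coordinates, $g$ is non-decreasing in each of them. Put $g_j=E[g\mid x_j]$, and let $x'$ be an independent copy of $x$. Changing $x$ into $x'$ one coordinate at a time and using monotonicity,

$$\epsilon^2/4\le4p_+p_-\le E|g(x)-g(x')|\le\sum_jE|g_j(x_j)-g_j(x'_j)|\le2\sum_jE|g_j|.$$

So $E|g_j|\ge\epsilon^2/(8d)$ for some $j$. As $g_j$ is monotone, the indicators of $\{g_j>0\}$ and $\{g_j<0\}$ are tests. One of them achieves $\epsilon^2/(16d)$. □

### 2.2 The Algorithm

Put $\xi=\epsilon^2/(64d)$ and $m=\Theta((d+\log\delta^{-1})/\xi^2)$.

1. For each $I\in\mathcal I$ draw $m$ examples with focus $I$. They give an empirical estimate of $E[F\phi]$ for every test $\phi$.
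2. Assemble $m$ unlabeled vectors, taking each component from a separate example. They give an empirical estimate of $E[H\phi]$ for every linear threshold function $H$ and test $\phi$.
3. Output an $H$ that minimizes the largest difference, over tests, between the two estimates.

### 2.3 Justification of the Algorithm

**Theorem 4** *Let $d\le2k+1$. For every product distribution, the algorithm has error at most $\epsilon$ with probability at least $1-\delta$. It uses $O(d^3(d+\log\delta^{-1})/\epsilon^4)$ examples, and its runtime is polynomial for constant $d$.*

**Proof:** By independence, the vectors of step 2 have distribution $D$. Every quantity being estimated is the probability of an intersection of two halfspaces, and these sets have V-C dimension $O(d)$. By uniform convergence [1], with probability $1-\delta$ all the estimates are within $\xi/8$.

The target then scores at most $\xi/4$ in step 3, and hence so does the output $H$. Thus $|E[(F-H)\phi]|\le\xi/2$ for every test, and lemma 3 bounds the error. At most $4dm$ examples are used. Step 3 depends only on how halfspaces partition the sample points, and for constant $d$ these partitions can be listed in polynomial time [7]. □

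## 3 Super-polynomial Sample Complexity for $d\ge2k+2$

From now on $d$ and $k$ are fixed, and constants implicit in $O(\cdot)$ depend only on them. We use a single pair of functions. Put

$$S(y)=\sum_iy_i,\qquad B(y)=\sum_i i\,y_i,\qquad \eta=\frac1{8d^2}.$$

Let $F=1$ iff $S+\eta B>0$, and $G=1$ iff $S-\eta B>0$. They agree wherever $|S|>\eta|B|$.

**Definition 5** *A vector $y$ has* orientation *$\sigma\in\{\pm1\}$ if $|S(y)|<\sigma\eta B(y)$; in that case $F(y)-G(y)=\sigma$. Let $A_i$ be finite alphabets, each containing a symbol $0$. A measure $\gamma$ on $\prod_iA_i$ is* oriented *if there are maps $y_i:A_i\to\mathbf R$ with $y_i(0)=0$, such that $y(a)=(y_i(a_i))_i$ has orientation $\operatorname{sgn}\gamma(a)$ whenever $\gamma(a)\ne0$.*

An oriented measure vanishes at the all-zero point. We will repeatedly use *domination*: if $y$ has orientation $\sigma$ and $y'$ ranges over a finite set, then $\pm My+y'$ has orientation $\pm\sigma$ for all large $M$.

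In sections 3.1 and 3.2, coordinates are indexed by an arbitrary set $K\subseteq[d]$ of size $n=2k+2$.

### 3.1 Concealing the Orientation

Let $\Lambda=\{y\in\mathbf Q^K:S(y)=B(y)=0\}$. Any rational values on at most $2k$ coordinates extend to a point of $\Lambda$, because two remaining coordinates suffice to solve the two equations.

**Lemma 6** *For every $u\in\mathbf Q^K$ there is a measure $\tau$ supported on $\Lambda$ with $\tau\equiv[u]$.*

**Proof:** For bounded $f$ on $\mathbf Q^K$, put $f_I(y)=\sum_{J\subseteq I}(-1)^{|I\setminus J|}f(y_J,0)$. Then $f=\sum_If_I$. Each $f_I$ is bounded, depends only on $y_I$, and vanishes if $y_i=0$ for some $i\in I$. Say that $f$ has degree at most $j$ if $f_I=0$ for all $|I|>j$.

*Claim:* if $f$ has degree at most $j\le k$, then $\|f\|_\infty=O(s)$, where $s=\sup_\Lambda|f|$.

We use induction on $j$, the case $j=0$ being trivial. Write $\nabla_vf(y)=f(y+v)-f(y)$, and let $e_i$ be the $i$-th unit vector. Fix $I$ of size $j$. For each $J\ne I$ with $|J|\le j$, choose $i(J)\in I\setminus J$. Let $m_i$ count the sets $J$ with $i(J)=i$. Taking $J=I\setminus\{i\}$ shows that $m_i\ge1$.

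Given $t\in\mathbf Q^I$, choose $\lambda_J\in\Lambda$ equal to $t_{i(J)}$ at coordinate $i(J)$ and zero on the rest of $I\cup J$. Since $\nabla_{\lambda_J}f_J=0$,

$$\Big(\prod_J\nabla_{\lambda_J}\Big)f=\Big(\prod_{i\in I}\nabla_{t_ie_i}^{m_i}\Big)f_I .$$

The left side is $O(s)$ on $\Lambda$. The right side depends only on $y_I$, so it is $O(s)$ everywhere.

For a vector $r$ of positive integers, put $\Omega(r)=\sup_t\|(\prod_{i\in I}\nabla^{r_i}_{t_ie_i})f_I\|_\infty$. This is finite, and we have shown $\Omega(m)=O(s)$. The identity $\nabla_{2v}^{\,l}=\nabla_v^{\,l}(2+\nabla_v)^l$ shows that $2^l\nabla_v^{\,l}-\nabla_{2v}^{\,l}$ is $\nabla_v^{\,l+1}$ times a polynomial in $\nabla_v$. So for $r\le m$,

$$2^{r_i}\Omega(r)\le\Omega(r)+O(\Omega(r+e_i)),$$

which gives $\Omega(r)=O(\Omega(r+e_i))$. Hence $\Omega(1,\dots,1)=O(s)$. But $f_I(t)$ is the value at $0$ of $(\prod_{i\in I}\nabla_{t_ie_i})f_I$, so $\|f_I\|_\infty=O(s)$. Subtracting all the $f_I$ with $|I|=j$ from $f$ and applying the inductive hypothesis proves the claim.

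Let $X$ be the quotient of $\ell^1(\mathbf Q^K)$ by the closed subspace of measures $\equiv0$. Its dual consists of the bounded functions that annihilate that subspace, with the supremum norm. By fact 2 these functions have degree at most $k$. The claim therefore says that the adjoint of the natural map $\ell^1(\Lambda)\to X$ is bounded below. A bounded operator between Banach spaces whose adjoint is bounded below is onto [18, theorem 4.13]. □

**Lemma 7** *There are finite alphabets and rational-valued measures $\gamma,\beta$ such that $[0]\equiv\gamma+\beta$, $\gamma$ is oriented, and $\|\beta\|<1/2$.*

**Proof:** Take $v\in\mathbf Q^K$ with $S(v)=0$ and $B(v)=1$. Points of $\Lambda\pm v$ have orientation $\pm1$. By lemma 6 there are measures $\tau\equiv[2v]$ and $\tau'\equiv[-v]$ on $\Lambda$.

We first find a measure $\mu$ on $\Lambda$ that is strictly positive and has $\mu*\tau\ge0$. Write $\tau=\tau_0+\tau_1$, where $\tau_0$ has finite support and total mass 1, and $\|\tau_1\|\le1/8$. The support of $\tau_0$ generates a group isomorphic to some $\mathbf Z^r$. On that group put $\mu_0(z)=e^{-c\|z\|_1}$. As $c\to0$, any fixed translation changes $\mu_0$ by a factor tending uniformly to 1. So $\mu_0*\tau_0\ge\mu_0/2$ for small $c>0$.

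Choose a strictly positive measure $\rho\ge2|\tau_1|$ on $\Lambda$ with $\|\rho\|\le1/2$, and put $\mu=\mu_0*\sum_{j\ge0}\rho^{*j}$. Then $\mu*\tau_0\ge\mu/2$ and $\mu*|\tau_1|\le\mu*\rho/2\le\mu/2$, so $\mu*\tau\ge0$.

For any $M>0$, fact 2 gives

$$[0]\equiv(\tau'+M\mu)*[v]-M\mu*\tau*[-v].$$

By dominated convergence, the norm of the negative part of $\tau'+M\mu$ tends to zero as $M\to\infty$. So for large $M$ the right side is $\gamma+\beta$, where $\|\beta\|<1/2$ and $\gamma$ is finitely supported, with its positive values on $\Lambda+v$ and its negative values on $\Lambda-v$.

Let $A_i$ consist of $0$ and the $i$-th coordinates of the support of $\gamma$, and map every other value to $0$. This fixes $[0]$ and $\gamma$, and does not increase $\|\beta\|$. The equivalence is now a finite linear system with rational coefficients. Its rational solutions are dense among its real ones, so we may take $\gamma$ and $\beta$ rational, keeping the support and signs of $\gamma$. □

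For a point $x$, a point $a\in\prod_iA_i$ and a tag $z$, define $x\triangleleft_za$ to have $i$-th coordinate $x_i$ if $a_i=0$, and the new symbol $(z,a_i)$ otherwise. For fixed $x$ and $z$ this acts separately on each coordinate of $a$. Applying it to measures, $[0]\equiv\gamma+\beta$ implies

$$[x]\equiv x\triangleleft_z\gamma+x\triangleleft_z\beta.\tag{1}$$

**Lemma 8** *There is an integer $q\ge2$ such that for every $m\ge1$ we have $[0]\equiv\gamma_m+\beta_m$ over alphabets of size $O(m)$, where $\gamma_m$ is rational and oriented, $\|\beta_m\|\le2^{-m}$, and $q^m\beta_m$ is integer-valued.*

**Proof:** Take $\gamma,\beta$ from lemma 7, and let $q\ge2$ be a common denominator for $\beta$. Start with $\gamma_0=0$ and $\beta_0=[0]$. At step $t$, apply (1) to each term $\beta_{t-1}(x)[x]$, with tag $(t,\sigma)$ where $\sigma=\operatorname{sgn}\beta_{t-1}(x)$. Add the $\gamma$-terms to $\gamma_{t-1}$ to get $\gamma_t$, and let $\beta_t$ be the sum of the $\beta$-terms. Each step adds $O(1)$ symbols and at least halves the norm of the remainder.

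Give the symbol $((t,\sigma),a_i)$ the value $\sigma M_t\,y_i(a_i)$, with $M_t$ increasing sufficiently fast. By domination, each contribution to $\gamma_m$ lies at a point whose orientation is the sign of that contribution. □

### 3.2 Putting the Weights in Product Form

The remainder $\beta_m$ has exponentially small mass and only polynomially many points. We need its small weights to come from the individual coordinates, since producing them inside a protocol would cost too much communication.

**Lemma 9** *For each integer $W\ge n$ there is an integer-valued measure $\kappa_W\equiv[0]$ on $\{0,1,2,\dots\}^K$ of norm $O(W^k)$. Each point $w$ of its support has $W\le\sum_iw_i\le W+k$, and has at most $k$ coordinates smaller than $\lfloor W/n\rfloor$.*

**Proof:** Identify $[w]$ with the monomial $z^w$ in variables $z_1,\dots,z_n$, so that convolution is multiplication. Put $a=\lfloor W/n\rfloor$. Expand $1=\prod_i(z_i^a+(1-z_i^a))$ and, by fact 2, discard the terms having more than $k$ factors $1-z_i^a$. What remains is a sum of $O(1)$ signed monomials of degree at most $W$. In each of them all but at most $k$ exponents equal $a$.

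For $u\ge0$ put

$$E_u=1-\prod_{i=1}^{k+1}(1-z_i)\sum_{w_1+\dots+w_{k+1}<u}z_1^{w_1}\cdots z_{k+1}^{w_{k+1}} .$$

By fact 2, $E_u\equiv1$. The unrestricted sum is the power series inverse of the product, so all monomials of $E_u$ have degree between $u$ and $u+k$. To obtain $\kappa_W$, multiply each remaining monomial by $E_{W-e}$, where $e$ is its degree. □

**Lemma 10** *For every $C'>0$ there are finite alphabets $A_i$, rational weights $p_i:A_i\to(0,1]$ with $p_i(0)=1$, an integer $L\ge2$, and an equivalence*

$$[0]\equiv\gamma+\sum_l\sigma_l\,p(b^l)\,[b^l],\qquad p(b)=\prod_ip_i(b_i).$$

*Here $\gamma$ is rational and oriented, $\sigma_l=\pm1$, and the sum has at most $L$ terms, with repetitions allowed. For every $l$ and every set $H$ of $k+1$ coordinates, $\prod_{i\in H}p_i(b^l_i)\le L^{-C'}$.*

**Proof:** Take $m$ large, and expand the values of $\beta_m$ in base $q$. This writes $\beta_m$ as a sum of $m^{O(1)}$ terms $\pm q^{-W}[b]$ with $m/\log_2q\le W\le m$. Enlarge the symbols to pairs $(a,w)$ with $0\le w\le m+k$, identify $a$ with $(a,0)$, and put $p_i(a,w)=q^{-w}$.

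In each term replace $[b]$ by the equivalent measure $\sum_w\kappa_W(w)[(b_i,w_i)_i]$. The coefficient at such a point is its weight $p$ times the integer $\pm\kappa_W(w)q^{\sum_iw_i-W}$. Splitting these integers into units gives at most $L=m^{O(1)}$ terms. By lemma 9, any $k+1$ coordinates of a term include one whose weight is exponentially small in $m$. For large $m$ this is at most $L^{-C'}$. Take $\gamma=\gamma_m$. □

**Definition 11** *A* sampler of size $s$ *is a boolean circuit with at most $s$ gates, counting inputs and outputs, together with functions $P_i$ ($i\in K$) from strings to $[0,1]$. On input $\omega$ the circuit either rejects, or outputs a sign $\sigma(\omega)$, a verdict "good" or "bad", and strings $o(\omega)=(o_i(\omega))_{i\in K}$. An* outcome *is an accepted $\omega$ whose weight $P(\omega)=\prod_iP_i(o_i(\omega))$ is positive.*

The functions $P_i$ need not be easy to compute.

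**Proposition 12** *For every $C>0$ and all sufficiently large $s$, there is a sampler of size $s$ such that:*

*(a) $\sum_\omega\sigma(\omega)P(\omega)[o(\omega)]\equiv0$, where the sum is over outcomes;*

*(b) for suitable real maps $y_i$, the vector $y(o(\omega))$ has orientation $\sigma(\omega)$ for every good outcome;*

*(c) some good outcome has weight 1;*

*(d) in a bad outcome, any $k+1$ coordinates include one with $P_i(o_i)\le2^{-Cs}$.*

**Proof:** Apply lemma 10, with $C'$ to be chosen, and iterate it to depth $h$ as follows. For strings $u$ of at most $h$ indices $l$, define

$$x^\emptyset=0,\quad x^{ul}=x^u\triangleleft_ub^l,\qquad\sigma_\emptyset=1,\quad\sigma_{ul}=\sigma_u\sigma_l .$$

Weight the symbols by $P_i(0)=1$ and $P_i((u,a))=P_i(x^u_i)\,p_i(a)$. Then $P(x^u\triangleleft_ua)=P(x^u)p(a)$, and the same holds coordinate by coordinate. Repeated use of (1) gives

$$0\equiv-[0]+\sum_{|u|<h}\sum_a\sigma_u\frac{\gamma(a)}{p(a)}P(x^u\triangleleft_ua)\,[x^u\triangleleft_ua]+\sum_{|u|=h}\sigma_uP(x^u)\,[x^u].$$

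Multiply by a common denominator of the numbers $\gamma(a)/p(a)$, and split the result into terms $\pm P(o)[o]$. The multiplicities do not depend on $h$. Call a term bad if it comes from the last sum, and good otherwise. These terms will be the outcomes, so (a) and (c) hold.

For (b), give the symbols $0$ the coordinates of a vector of orientation $-1$. Give $(u,a)$ the value $\sigma_uM_{|u|}\,y_i(a)$, where $y_i$ orients $\gamma$ and $M_0,M_1,\dots$ increase sufficiently fast. Domination applies as in lemma 8.

We now describe the circuit. Number the strings $u$ and the symbols in binary. The *name* of a symbol $(u,a)$ lists its own number, the number of $u$, the letter $a$, the sign $\sigma_u$, whether $|u|=h-1$, and the numbers of the $n$ symbols of $x^u$. The symbol $0$ also gets a name containing its number. Strings that are not names get weight zero.

The input of the circuit consists of $n$ strings and a *type*. The type is "$-[0]$", a point $a$ in the support of $\gamma$, or an index $l$. It includes a counter, which must be below the corresponding multiplicity. The circuit makes the following checks.

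- For type "$-[0]$", all the strings name $0$.
- For type $a$, the coordinates with $a_i\ne0$ carry the letters $a_i$ and a common $u$. The other coordinates carry the numbers that these names list for $x^u$.
- For type $l$, the same holds with $a=b^l$, and $|u|=h-1$.

In the last two cases $a\neq0$, so some name does supply the data for $u$. The circuit outputs the strings, the verdict and the sign. Its outcomes correspond one-to-one with the terms.

Apart from a part independent of $h$, the circuit only copies and compares strings. Its size is therefore at most $c_1h\log_2L+c_2$, where $c_1$ depends only on $k$ and $c_2$ does not depend on $h$. Choose $C'=4c_1(k+1)C$ and $h=\lfloor s/(2c_1\log_2L)\rfloor$. For large $s$ the size is at most $s$, and in a bad outcome any $k+1$ weights have product at most $L^{-C'h}\le2^{-(k+1)Cs}$. This gives (d). □

### 3.3 Making the Components Independent

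We use the theorem of [5] on perfectly private computation with an honest majority; see [2] for a full proof. We need only parties that follow the protocol and have no inputs. To get the form below, work over a field of characteristic 2, and take each random input bit of the circuit to be the exclusive-or of bits supplied by all the parties.

**Fact 13** *Let $n\ge2k+1$, and take a circuit of size $s$ with uniformly random input and $n$ output strings. There is a protocol in which $n$ parties toss a fixed number $O(s)$ of fair coins and exchange $O(s)$ bits, in a fixed pattern over private channels. Each party then computes an output from its* view*, which consists of its coins and the bits it received. The outputs have the same joint distribution as those of the circuit. For $|I|\le k$, the conditional distribution of the views of $I$, given all the outputs, depends only on the outputs of $I$.*

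We take $n=2k+2$ and make one modification. To send a bit to $j$, party $i$ splits it into $2k$ random exclusive-or shares, one for each third party, and sends each share to both $j$ and that third party. A set of at most $k$ parties containing neither $i$ nor $j$ sees independent uniform bits. Any other set sees a random sharing of a bit it would have seen anyway. So privacy is preserved, and every transmitted bit is now held by exactly three parties.

Regard every string of the right length as a view. It determines an output and the bits that its owner sends. A tuple of views is *consistent* if the three copies of each transmitted bit agree. By induction on the rounds, consistent tuples correspond one-to-one with the coin tosses, so they are equally likely.

More generally, given finite sets $V_i$ of views, a *check* names three parties and a bit determined by each one's view. It is passed if the three bits are equal.

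**Lemma 14** *Let $V_1,\dots,V_d$ be finite sets with positive weights $\pi_i$, and put $\pi=\prod_i\pi_i$ and $Z=\prod_i\pi_i(V_i)$. Let $\mathcal E$ be the set of tuples passing a finite list of checks. Suppose there are maps $y_i:V_i\to\mathbf R$ such that $y(v)$ has an orientation $\sigma(v)$ for each $v\in\mathcal E$. Then there are injections $x_i:V_i\to\mathbf R$ such that, for the product distribution $D$ that is the image of $\pi/Z$,*

$$(F-G)D=Z^{-1}\sum_{v\in\mathcal E}\sigma(v)\pi(v)[x(v)].$$

**Proof:** For check number $j$, with parties $a,b,c$, form the vector whose coordinates $a,b,c$ are the three bits multiplied by $b-c$, $c-a$, $a-b$ respectively. Its other coordinates are zero. If the check is passed, this vector has $S=B=0$. Otherwise it has $1\le|S|\le d$ and $|B|\le d^2$.

Let $\alpha(v)$ be the sum of these vectors with coefficients $M^j$, where $M=2d+1$. Its $i$-th coordinate depends only on $v_i$. If $j$ is the last failed check, then $|S(\alpha)|\ge M^j/2$ and $\eta|B(\alpha)|\le M^j/4$.

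Put $x=\alpha+\zeta y$ for small $\zeta>0$. Outside $\mathcal E$ we still have $|S|>\eta|B|$, so $F=G$. On $\mathcal E$, the vector $x$ has the same orientation as $y$. All these inequalities are strict, so a small perturbation makes each $x_i$ injective. □

When applying the lemma we discard views of weight zero. Unused coordinates get a single view of weight 1.

**Theorem 15** *If $d\ge2k+2$, then for every $A>0$ we have $N_{d,k}(\epsilon)\ge\epsilon^{-A}$ for all sufficiently small $\epsilon$. This holds even if the learner knows the distribution.*

**Proof:** Take the sampler of proposition 12, and make it reject whenever its verdict is bad. Apply the protocol to the circuit that gives $o_i$ to party $i$, or a rejection symbol of weight zero. Weight each view by the value of $P_i$ on its output. By (b), lemma 14 applies with the consistency checks. Let $\nu=(F-G)D$.

By (c), some consistent tuple has weight 1. Hence $1\le Z\le2^{O(s)}$ and $\|\nu\|\ge1/Z$.

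Suppose the protocol uses $r$ coins and the circuit has $r_0$ inputs. Then $\nu$ arises from the measure

$$2^{r-r_0}Z^{-1}\sum_{\omega\text{ good}}\sigma(\omega)P(\omega)[o(\omega)]$$

by drawing views conditionally on the outputs. By privacy, this operation does not increase the norm of a marginal on at most $k$ coordinates. By (a), such a marginal of the sum over good outcomes is minus the marginal of the sum over bad ones. By (d), its norm is at most $2^{r_0-Cs}$.

So for a constant $c$ independent of $C$, we have $\|\nu\|\ge2^{-cs}$ and $\|\nu_I\|\le2^{(c-C)s}$. Fact 1 gives

$$N_{d,k}(2^{-cs}/3)\ge2^{(C-c)s}/3$$

for all large $s$. Since $C$ is arbitrary and $N_{d,k}$ is non-increasing, the result follows. □

## 4 Unbounded Sample Complexity for $d\ge3k+2$

In theorem 15 the disagreement probability tends to zero, because the protocol grows. We now keep it bounded below. A bad outcome will start further protocols that overrule it. These run so rarely that their total cost is bounded.

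The parties are $1,\dots,3k+2$. A *committee* is a set of $n=2k+2$ of them. Let $\Gamma$ be the number of committees, and order them arbitrarily. The complement of any $k$ parties is a committee. Any two committees $K,K'$, equal or not, have at least $k+1$ common members; fix a set $H(K,K')$ of exactly $k+1$ of these.

Let $C\ge\Gamma+2$ be a constant, to be chosen in section 4.2. Put $s_t=s_0+t$, with $s_0\ge1$ large enough that proposition 12 supplies a sampler of size $s_t$ for every $t\ge1$ and committee $K$. Call it sampler $(t,K)$. Party $i$ is *light* in an outcome of this sampler if $P_i(o_i)\le2^{-Cs_t}$.

By (a), the outcomes of sign $+1$ and those of sign $-1$ have the same total weight $m_{t,K}$. By (c), $m_{t,K}\ge1$. Dividing by it gives probability distributions $Q^+_{t,K}$ and $Q^-_{t,K}$ on outcomes of the two signs. Any $k$ of the strings $o_i$ have the same joint distribution under both. By (d), each gives bad outcomes probability at most $2^{(1-C)s_t}\le2^{-\Gamma-1}$.

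### 4.1 Overruling Bad Outcomes

**Definition 16** *A* history *consists of non-empty sets of committees $T_1,\dots,T_r$, called generations, with the following data. The set $T_1$ contains a single fixed committee. The* leader *$K_t$ is the last member of $T_t$.*

1. *There are signs $\sigma_t$, with $\sigma_1$ arbitrary and $\sigma_{t+1}=(-1)^{|T_{t+1}|+1}\sigma_t$.*
2. *Each $K\in T_t$ has an outcome of sampler $(t,K)$ with sign $\sigma_t$. For $t<r$, the leader's outcome is bad.*
3. *For $t\ge2$, each $K\in T_t$ has a two-bit* instruction*, stating $\sigma_t$ and whether $K$ is the leader. It is split into exclusive-or shares among $H(K_{t-1},K)$.*

*The history is* complete *if the last leader's outcome is good. Its sign is $\sigma_r$. Its weight is the product of the $Q^{\sigma_t}_{t,K}$-probabilities of its outcomes, times $4^{-k}$ for each sharing of an instruction.*

For $t\ge2$, the *payer* of $K\in T_t$ is the least member of $H(K_{t-1},K)$ that is light in the previous leader's outcome. It exists by (d). The *header* of $K$ is the pair consisting of $K_{t-1}$ and the payer.

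The *record* of party $i$ has an entry for each $(t,K)$ with $i\in K\in T_t$. The entry contains $o_i$, the header if $t\ge2$, and $i$'s share of the instruction if it has one.

Let $\Psi_R$ be the measure on tuples of records obtained by summing sign times weight over the complete histories with at most $R$ generations.

**Lemma 17** *These histories have total weight at least 1, and $\|(\Psi_R)_I\|\le2^{1-R}$ for $|I|\le k$. There are real maps $y_i$ on records under which each of these histories has orientation equal to its sign.*

**Proof:** Histories with one generation have total weight 2, and the incomplete ones contribute at most 1. Each further generation multiplies the weight of incomplete histories by at most $2^\Gamma2^{-\Gamma-1}=1/2$. So the incomplete histories with $R$ generations have weight at most $2^{1-R}$. Let $\Psi'_R$ be $\Psi_R$ with their signed contributions added. For the bound on marginals, it suffices to show $\Psi'_R\equiv0$.

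For $R=1$ this is (a). To pass from $\Psi'_R$ to $\Psi'_{R+1}$, each incomplete history with $R$ generations is replaced by all its extensions. Fix such a history, and a set $I$ of $k$ parties.

For a committee $K$, let $\lambda_K$ be the distribution of the entries for $(R+1,K)$ held by $I$, when $K$ belongs to the new generation $T$. This does not depend on $T$, for three reasons. The header is already determined. At most $k$ of the $k+1$ shares are seen, and they are uniform. The strings $o_i$ that are seen have the same distribution for either sign.

Let $e_K$ be the unit mass on "$I$ holds no entry for $(R+1,K)$". The change in the $I$-marginal is the contribution of the old history, tensored with

$$\sum_{T\ne\emptyset}(-1)^{|T|+1}\bigotimes_{K\in T}\lambda_K\otimes\bigotimes_{K\notin T}e_K\ -\ \bigotimes_Ke_K\ =\ -\bigotimes_K(e_K-\lambda_K).$$

For the committee complementary to $I$ we have $\lambda_K=e_K$. So the change is zero.

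Finally, define $y_i$ by adding up the maps of (b) over the entries of $i$'s record, with positive coefficients that increase sufficiently fast in the lexicographic order on $(t,K)$. By domination the last leader decides the orientation, and its outcome is good. □

### 4.2 The Input Distribution

**Theorem 18** *Let $d\ge3k+2$. There is $\epsilon_0>0$, depending only on $d$ and $k$, such that for every $\Delta>0$ some finitely supported product distribution $D$ has*

$$Pr_D(F\ne G)\ge3\epsilon_0,\qquad\|((F-G)D)_I\|\le\Delta\quad\text{for all }|I|\le k.$$

*Consequently $N_{d,k}(\epsilon)=\infty$ for $\epsilon\le\epsilon_0$, even if the learner knows the distribution.*

**Proof:** Choose $R$ with $2^{1-R}\le\Delta$. We realize $\Psi_R$ through lemma 14, with $Z$ bounded independently of $R$.

*Slots.* There is a root slot for $(1,K_1)$. For $2\le t\le R$, there is a slot for each committee $K$ and each possible header $(K^\circ,j)$, where $K^\circ$ is a committee and $j\in H(K^\circ,K)$. Each slot has its own protocol among the members of $K$, for the following circuit.

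The circuit chooses uniformly an input $\omega$ for sampler $(t,K)$, a leader bit $\ell$, and a set $T$ of committees. At the root, $\ell$ is fixed to 1. It accepts only if all of the following hold:

- the sampler accepts $\omega$;
- $T$ is non-empty precisely when $\ell=1$ and $\omega$ is bad;
- $T$ is empty if $t=R$.

Rejection is announced to all members. On acceptance, party $i$ receives $o_i(\omega)$. Except at the root, $H(K^\circ,K)$ receives random *incoming* shares of $(\sigma(\omega),\ell)$. For each $K'\in T$, the set $H(K,K')$ receives random *outgoing* shares of the instruction for $K'$. That instruction states the sign $(-1)^{|T|+1}\sigma(\omega)$ and whether $K'$ is last in $T$. The circuit has size $O(s_t)$.

*Views and checks.* A view of party $i$ declares each slot whose committee contains $i$ to be active or inactive, and includes a protocol view for each active slot. We admit only views that obey three rules, each of which concerns party $i$ alone.

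1. The root is active if $i\in K_1$. At most one slot is active for each $(t,K)$. No active slot reports rejection.
2. Suppose $i\in H(K,K')$. It holds an outgoing share for $K'$ from a slot for $(t,K)$ if and only if it has an active slot for $(t+1,K')$ with some header $(K,j)$. In that case its outgoing and incoming shares are equal.
3. In the same case, it is light in the slot for $(t,K)$ if $i=j$, and is not light there if $i<j$.

The checks require every three members of a committee to agree on which of its slots are active, and the three copies of every protocol bit to agree. An inactive slot has all its bits equal to zero.

*Weights.* Begin by weighting a view by the product of $P_i(o_i)$ over its active slots. In a tuple of positive weight that passes the checks, each active slot contains a run of its protocol.

These runs describe a complete history, by induction on $t$. Only the slot with $\ell=1$ can issue outgoing shares, and it does so exactly when its outcome is bad. Rule 2 then activates exactly the committees in its set $T$, with the correct signs and leader bits. Rule 3 selects their payers. The process stops by generation $R$. Conversely, every complete history with at most $R$ generations obeys the rules. By rule 2, a party's record determines all its outputs, including its outgoing shares.

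Consider a slot whose protocol uses $r$ coins and whose sampler has $r_0$ inputs. The number of consistent tuples with given outputs is $2^r$ times the probability of those outputs. Away from the root, a particular choice of $\omega,\ell,T$ and shares has probability $2^{-r_0-1-\Gamma}\,4^{-k}\,4^{-k|T|}$. At the root it has probability $2^{-r_0-\Gamma}\,4^{-k|T|}$. Attribute the factor $4^{-k}$ of each outgoing sharing to the slot it activates.

We can then correct the weights by one constant for each slot. Multiply the weight of the least member of an active slot by

$$\theta=2^{r_0-r+1+\Gamma}\,4^k/m_{t,K},$$

or by $\theta=2^{r_0-r+\Gamma}/m_{1,K_1}$ at the root. In both cases $\theta\le2^{O(s_t)}$. The tuples that pass the checks and have given records now have the same total weight as the complete histories with those records.

*Redistributing the weights.* Choose $c$ so that for each $(t,K)$ and each member, the sum of $\max(1,\theta)$ over all headers and all protocol views of that member is at most $2^{(c-1)s_t}$. We can take $c$ to depend only on $d$ and $k$, and not on $C$. Now fix $C=\max(\Gamma+2,\ 2\Gamma nc)$.

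For each active slot with $t\ge2$, multiply the weight of each of its $n$ members by $2^{-cs_t}$, and multiply the weight of its payer also by $2^{ncs_t}$. This leaves unchanged the weight of every tuple that passes the checks.

By rule 3, a payer is light in the parent slot, where it has a factor of at most $2^{-Cs_{t-1}}$. It pays for at most $\Gamma$ children of that slot. Since $s_t\le2s_{t-1}$, this factor times all those payments is at most 1. Summing over the views of party $i$ therefore gives

$$\pi_i(V_i)\le2^{cs_1}\prod_{t\ge2}(1+2^{-s_t})^\Gamma\le2^{cs_1}e^\Gamma .$$

So $Z\le Z_0=(2^{cs_1}e^\Gamma)^{3k+2}$, which does not depend on $R$.

*Conclusion.* Apply lemma 14 with the maps of lemma 17, and put $\nu=(F-G)D$. The tuples that pass the checks have total weight at least 1. Hence $Z\ge1$ and $\|\nu\|\ge1/Z_0$.

Weights and signs depend only on the records. Given all the records, the runs in different slots are therefore independent, and each is distributed as its protocol conditioned on its outputs. By privacy, the distribution of the views of $I$ then depends only on the records of $I$. It follows that

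$$\|\nu_I\|\le Z^{-1}\|(\Psi_R)_I\|\le\Delta .$$

Put $\epsilon_0=1/(3Z_0)$ and apply fact 1. □

**Comment:** No atom of $D$ lies on either hyperplane. Each one-dimensional atom can therefore be spread over a short interval, and the theorem holds also for product distributions with densities.

Finally we obtain, for product distributions, the behavior that [13] found for correlated inputs.

**Corollary 19** *Let $d\ge3k+2$ and let $f$ be any positive increasing function. There is a product distribution on $[0,1]^d$ under which, for all sufficiently small $\epsilon$, every $k$-RFA learner needs at least $f(\epsilon^{-1})$ examples to achieve error $\epsilon$ with probability $2/3$. This holds even if the learner knows the distribution.*

**Proof:** For $j\ge1$ take $D_j$ from theorem 18, with $1/(3\Delta)=f(2^{(j+1)d}/\epsilon_0)$. Since $F$ and $G$ are homogeneous, we may scale $D_j$ into $[-1,1]^d$. Fix a small $\rho>0$. Each component $i$ independently picks an index $j$ with probability $2^{-j}$, draws $z$ from the $i$-th marginal of $D_j$, and takes the value $\rho^j+\rho^{j+1}z$. Call this distribution $D$.

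Let $F_j(x)=F(x-\rho^j\mathbf 1)$ and $G_j(x)=G(x-\rho^j\mathbf 1)$. Unless every component picks $j$, the vector $x-\rho^j\mathbf 1$ is a non-zero multiple of $\mathbf 1_T+O(\rho)$ for some non-empty $T\subseteq[d]$. Since $|S(\mathbf 1_T)|>\eta|B(\mathbf 1_T)|$, the two functions agree there if $\rho$ is small enough. So $(F_j-G_j)D$ is a copy of $2^{-jd}(F-G)D_j$. Given $\epsilon\le2^{-d}\epsilon_0$, apply fact 1 with the $j$ for which $2^{-(j+1)d}\epsilon_0<\epsilon\le2^{-jd}\epsilon_0$. □

## 5 Conclusion and Open Problems

For linear threshold functions, independence of the inputs guarantees polynomial sample complexity exactly when $d\le2k+1$. For $d\ge3k+2$ and small $\epsilon$, it guarantees no bound at all. Positive results for a narrow focus must therefore restrict the individual marginals, even when there is no correlation to conceal.

For $2k+2\le d\le3k+1$ we have proved that $N_{d,k}(\epsilon)$ is super-polynomial, but we have not decided whether it is finite for every $\epsilon$. The first such case is $k=1$, $d=4$. Our method needs a whole committee to fit among the hidden components.

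The constant $\epsilon_0$ is very small, and we have not estimated it. It would be interesting to know the best error attainable for each $k$ and $d$. We also leave open the optimal exponent of $\epsilon^{-1}$ in theorem 4, and whether its runtime can be made polynomial in $d$.

## References

[1] M. Anthony and P.L. Bartlett (1999). *Neural Network Learning: Theoretical Foundations*. Cambridge University Press.

[2] G. Asharov and Y. Lindell (2017). A full proof of the BGW protocol for perfectly secure multiparty computation. *J. Cryptology* **30**(1), 58-151.

[3] R. Beigel (1994). Perceptrons, PP, and the polynomial hierarchy. *Computational Complexity* **4**, 339-349.

[4] S. Ben-David and E. Dichterman (1998). Learning with restricted focus of attention. *J. Computer and System Sciences* **56**(3), 277-298.

[5] M. Ben-Or, S. Goldwasser and A. Wigderson (1988). Completeness theorems for non-cryptographic fault-tolerant distributed computation. *Procs. of the 20th STOC*, 1-10.

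[6] A. Birkendorf, E. Dichterman, J. Jackson, N. Klasner and H.U. Simon (1998). On restricted-focus-of-attention learnability of Boolean functions. *Machine Learning* **30**, 89-123.

[7] A. Blumer, A. Ehrenfeucht, D. Haussler and M.K. Warmuth (1989). Learnability and the Vapnik-Chervonenkis dimension. *J. ACM* **36**, 929-965.

[8] A. Bogdanov, Y. Ishai, E. Viola and C. Williamson (2016). Bounded indistinguishability and the complexity of recovering secrets. *Procs. of CRYPTO 2016*.

[9] B. Bullins, E. Hazan and T. Koren (2016). The limits of learning with missing data. *Advances in Neural Information Processing Systems* **29**.

[10] C.K. Chow (1961). On the characterization of threshold functions. *Proc. Symp. on Switching Circuit Theory and Logical Design*, 34-38.

[11] A. De, I. Diakonikolas, V. Feldman and R.A. Servedio (2014). Nearly optimal solutions for the Chow parameters problem and low-weight approximation of halfspaces. *J. ACM* **61**(2).

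[12] P.C. Fishburn, J.C. Lagarias, J.A. Reeds and L.A. Shepp (1990). Sets uniquely determined by projections on axes I: continuous case. *SIAM J. Applied Mathematics* **50**, 288-306.

[13] P.W. Goldberg (2001). Learning fixed-dimension linear thresholds from fragmented data. *Information and Computation* **171**, 98-122.

[14] Y. Kou, Y. Wang and R. Meka (2027). Learning with erasures. arXiv:2612.39885.

[15] A. Marchaud (1927). Sur les dérivées et sur les différences des fonctions de variables réelles. *J. Math. Pures Appl.* **6**, 337-425.

[16] R. O'Donnell and R.A. Servedio (2011). The Chow parameters problem. *SIAM J. Computing* **40**(1), 165-199.

[17] G. Puccetti, P. Rigo, B. Wang and R. Wang (2017). Centers of probability measures without the mean. arXiv:1704.02660.

[18] W. Rudin (1991). *Functional Analysis*, second edition. McGraw-Hill.

[19] G. Simons (1977). An unexpected expectation. *Annals of Probability* **5**(1), 157-158.

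[20] M. Whitmeyer (2026). What to expect when you're expecting. arXiv:2606.30400.
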